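# Learning the Core Feature without Selecting It: A Sharp Noise Threshold in the Shortcut Learning Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy optimization can reduce a network's reliance on shortcut features. Li, Gai and Zhang model this effect by a stochastic differential equation with optimization noise $\sigma$ and data noise $\tau$, and attribute it to the samples switching from a shortcut strategy to a core strategy. We ask how much optimization noise offsets a given data noise, and whether the switch takes place. For small noise we prove a phase transition in $\sigma^2/\tau$ at an explicit threshold, for every initial state with positive residuals. A system trapped in the shortcut state learns the core feature while the share of core samples still tends to zero, so the bias disappears before any switch. From the all-shortcut state, we locate the threshold to second order and determine the expected bias on both sides. It is linear below the threshold and stretched-exponential above it, with a constant given by the Airy function. Finally, we show that the best noise level can be finite, which disproves a monotonicity claim made for the model.

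## 1 Introduction

Neural networks often fit their training data through cues that do not survive a change of distribution (Geirhos et al., 2020). Li et al. (2026) study this as a game among the samples, each of which trains either a core subnetwork or a shortcut subnetwork. They first treat the training intensities of the subnetworks as given and study the stochastically stable strategy. They then couple the intensities to the share of core samples in a reflected stochastic differential equation (SDE). Their interpretation is that optimization noise lets the core strategy take over, after which the core subnetwork is trained.

This interpretation follows the theory of equilibrium selection under small noise (Foster and Young, 1990; Kandori et al., 1993; Robson and Vega-Redondo, 1996), in which the payoffs are fixed. Delayed feature learning has also been explained by barrier crossing (Ersoy and Wiesner, 2026), although Yang (2026) reports experiments in which drift dominates. Games whose payoffs respond to play are familiar in deterministic form (Weitz et al., 2016).

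The SDE of Li et al. has a special feature. The force that holds the samples at the shortcut strategy is proportional to the part of the core feature that is still unlearned, so every failed escape weakens the trap. This suggests a question: *how much optimization noise removes the shortcut bias, and do the samples have to change strategy for that to happen?* To our knowledge, the only earlier result on this SDE is the monotonicity statement in their Theorem 13.

We answer both parts. The bias is removed exactly when $\sigma^2/\tau$ reaches an explicit threshold (**Thm. 1**). The samples keep the shortcut strategy until the core feature has been learned, and afterwards their share moves without selection (**Thm. 2**). We obtain the asymptotics of the expected bias on both sides of the threshold, which is shifted by a term of order $\sigma^2\log(1/\sigma)$ (**Thm. 3**). For large noise, monotonicity can fail (**Thm. 4**).

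Two of our tools have well-known antecedents. Small noise can produce a slow deterministic drift along a set of rest points (Katzenberger, 1991), an idea applied to SGD by Blanc et al. (2020). The connection between Brownian areas and the Airy function goes back to Kac (1946), and slowly varying versions are due to Mallein (2015) and Maillard and Zeitouni (2016). Here the restoring force itself vanishes during the slow motion, and we must follow the system through that point. We prove the required estimates directly.

## 2 Setting and Methodology

### 2.1 The Coupled Dynamics of Strategies and Subnetworks

Fix the interaction coefficient $\gamma\in(0,1)$ and put $k=1+\gamma^2$. Let $w_1,w_2$ be the training intensities of the core and shortcut subnetworks, and let $\alpha\in[0,1]$ be the share of core samples. The *core residual* and the *shortcut residual* are
$$u=1+\gamma w_2-w_1,\qquad v=1-w_2-\gamma w_1 .$$
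They are also the diagonal entries of the payoff matrix. With $g(t)=e^{-\tau t}$, the model of Li et al. (2026, Sec. 3.2.4) is
$$
\begin{aligned}
dw_1&=g\,[\alpha u+\gamma(1-\alpha)v]\,dt,\qquad dw_2=g\,[(1-\alpha)v-\gamma\alpha u]\,dt,\\
d\alpha&=b\,dt+\sigma\,dW+dK^0-dK^1,\\
b&=-[\gamma-(1+\gamma)\alpha]\,u-[1-(1-\gamma)\alpha]\,v .
\end{aligned}\tag{1}
$$
Here $W$ is a standard Brownian motion, and $K^0,K^1$ reflect $\alpha$ at $0$ and $1$. Substitution gives
$$du=-kg\,\alpha u\,dt,\qquad dv=-kg\,(1-\alpha)v\,dt.\tag{2}$$

Shortcut bias is measured by $w_2-w_1$, which equals $-2\gamma/k$ when both residuals vanish. We therefore study the *excess bias*
$$\mathcal B=\mathbb E[w_2(\infty)-w_1(\infty)]+\frac{2\gamma}{k}=\frac{(1+\gamma)\,\mathbb Eu_\infty-(1-\gamma)\,\mathbb Ev_\infty}{k}.\tag{3}$$

### 2.2 Model Assumption and Analysis

**Assumption 1.** The initial state is deterministic, with $u_0,v_0>0$ and $\alpha_0\in[0,1]$.

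By (2), both residuals are positive and nonincreasing, and $|b|\le u+v$. The reflection map on $[0,1]$ is Lipschitz in the uniform norm (Kruk et al., 2007). Hence (1) has a unique solution, which on bounded time intervals depends continuously on $(\sigma,\tau)$.

Let $\bar u$ be the limit of $u_t$ in the noiseless system $\sigma=\tau=0$. If $\bar u>0$, we call the initial state *trapped*. The noiseless share then reaches $0$ at a finite time $t_0$ and stays there (**Lem. 5**). For the all-shortcut state $\alpha_0=0$, we have $t_0=0$ and $\bar u=u_0$.

The *small-noise limit* means $\sigma,\tau\to0$ with $\sigma^2/\tau\to\kappa\in(0,\infty)$. Define
$$\lambda=\frac{k}{2\gamma},\qquad \kappa_c=\frac{\bar u}{\lambda}=\frac{2\gamma\bar u}{1+\gamma^2},\qquad U(s)=\bar u-\lambda\kappa\,(1-e^{-s/\kappa}).$$
If $\kappa>\kappa_c$, then $U$ vanishes at $s_c=\kappa\log\frac{\kappa}{\kappa-\kappa_c}$. Otherwise put $s_c=\infty$. We write $x_+=\max(x,0)$ and $L=\log(1/\sigma^2)$.

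## 3 Theoretical Results

### 3.1 Small Noise — The Dynamics of $\boldsymbol w_t$

A heuristic suggests the answer. Once $v$ is small, the restoring force near $\alpha=0$ is $\gamma u$, so the noise sustains a core minority of mean size $\sigma^2/(2\gamma u)$. This minority reduces $u$ at rate $kg\alpha u$, and the factor $u$ cancels. The first theorem shows that the resulting law holds until the residual is exhausted.

**Theorem 1.** *Fix any initial state. In the small-noise limit, for every $s_0>0$,*
$$\sup_{s\ge s_0}\Big(\big|u_{s/\sigma^2}-U(s)_+\big|+v_{s/\sigma^2}\Big)\to0\quad\text{in probability.}$$
*Consequently*
$$\mathcal B\to\frac{1+\gamma}{2\gamma}\,(\kappa_c-\kappa)_+ .$$

### 3.2 Small Noise — The Dynamics of $\alpha_t$

Let $Y$ be a standard Brownian motion reflected in $[0,1]$ and started at $0$.

**Theorem 2.** *Fix a trapped initial state. In the small-noise limit, the following hold.*

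1. *The process $(\alpha_{s/\sigma^2})_{s>0}$ converges in law to $(Y_{(s-s_c)_+})_{s>0}$, uniformly on compact subsets of $(0,\infty)$. The limit is identically zero if $\kappa\le\kappa_c$.*
2. *For every $\delta>0$, $\ \int_{t_0}^\infty \mathbf 1\{\alpha_t>\delta\}\,|du_t|\to0$ in probability.*
3. *If $\kappa>\kappa_c$, then $\sigma^2\log u_\infty$ converges in law to $-k\int_{s_c}^\infty e^{-s/\kappa}\,Y_{s-s_c}\,ds$.*

Thus a vanishing minority does all the core learning that the noise brings about.

Stochastic stability predicts the opposite. With $u,v$ frozen, the stationary density of $\alpha$ is proportional to $\exp(2\sigma^{-2}\int_0^\alpha b)$. The exponent is convex, and $\int_0^1b=\frac12[(1-\gamma)u-(1+\gamma)v]$. For $0<s<s_c$, this density therefore concentrates at $\alpha=1$, while the actual process concentrates at $\alpha=0$.

### 3.3 Threshold — The Size of the Remaining Bias

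Let $-\mu=-1.0187\ldots$ be the largest zero of $\mathrm{Ai}'$. Define the corrected distance to the threshold by
$$\Delta=\frac{\sigma^2}{\tau}-\kappa_c+\frac{2(1+\gamma)}{\gamma k}\,\sigma^2L .$$

**Theorem 3.** *Let $\alpha_0=0$, and fix $u_0,v_0$ and $\varepsilon>0$. In the small-noise limit,*
$$
\mathcal B=\begin{cases}
(1+o(1))\,\dfrac{1+\gamma}{2\gamma}\,|\Delta|, & \text{if }\Delta\le-\varepsilon\sigma^2L,\\[3mm]
\sigma^2\exp\Big\{-(3\mu+o(1))\,\kappa^{1/3}\Big(\dfrac{k\Delta}{4\sigma^2}\Big)^{2/3}\Big\}, & \text{if }\Delta\ge\varepsilon\sigma^2L .
\end{cases}
$$

For $\kappa>\kappa_c$, the excess bias is $\exp(-\Theta(\sigma^{-4/3}))$. A typical run has the much smaller core residual $\exp(-\Theta(\sigma^{-2}))$ by **Thm. 2**, so the mean is determined by rare runs.

Because of the logarithmic correction, the line $\sigma^2/\tau=\kappa_c$ falls under the second case. On it,
$$\mathcal B=\sigma^2\exp\Big\{-(3\mu+o(1))\,\kappa_c^{1/3}\Big(\frac{1+\gamma}{\gamma}\log\frac1\sigma\Big)^{2/3}\Big\}.$$

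### 3.4 Large Noise — Loss of Monotonicity

Put
$$q=e^{-k/(2\tau)},\qquad P_\pm=(1+\gamma)u_0\pm(1-\gamma)v_0,\qquad D=(1-\gamma)u_0-(1+\gamma)v_0,$$
and let $f(x)=x^3/3-x^2/2+1/12$.

**Theorem 4.** *Fix $\tau>0$ and the initial state. As $\sigma\to\infty$,*
$$\mathcal B=\frac{qP_-}{k}+\frac{q\,\Gamma}{\sigma^2}+o(\sigma^{-2}),\qquad \Gamma=P_+\Big(f(\alpha_0)-\frac{D(1-q)}{6k}\Big)+\frac{kP_-}{120\,\tau}.$$
*If $\alpha_0=0$ and $\Gamma<0$, then $\mathcal B$ attains its minimum at some $\sigma\in(0,\infty)$, and this minimum is strictly below its limit at infinity.*

## 4 Illustration of the Theory

Theorem 13 of Li et al. (2026) asserts that the expected bias is nonincreasing in $\sigma$ if $(1+\gamma)v_t<(1-\gamma)u_t$. Take
$$\gamma=0.1,\qquad \tau=0.3,\qquad \boldsymbol w(0)=(0,\,0.98),\qquad \alpha_0=0,$$
so that $u_0=1.098$ and $v_0=0.02$. By (2), every path satisfies
$$u_t/v_t\ge 54.9\,e^{-k/\tau}>1.89>\frac{1+\gamma}{1-\gamma}\qquad\text{for all }t.$$
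Their hypothesis therefore holds for every $\sigma$.

However, $P_+=1.2258$, $P_-=1.1898$, $D=0.9662$ and $q=0.1857\ldots$ give $\Gamma\approx-0.024$. By **Thm. 4**, the bias approaches its limit from below, so the assertion fails. Its proof replaces the law of $\alpha_t$ by the frozen stationary density, and Sec. 3.2 shows how different the two can be.

## 5 Discussion

### 5.1 Insights for Mitigating Shortcut Bias

In the small-noise limit, halving the data noise has the same effect as doubling the variance of the optimization noise. The threshold tends to zero with $\gamma$, which quantifies the benefit of disentangled subnetworks suggested by Li et al. The share of samples following the core strategy is a poor indicator of progress, since it stays near zero while the core feature is learned.

### 5.2 Future Directions

Our theorems concern the SDE (1), and we have not tested them on trained networks. They use the fact that its noise does not vanish at $\alpha=0$, so a noise that degenerates there needs a separate analysis. The window $\Delta=o(\sigma^2L)$ and the extension of **Thm. 3** to $\alpha_0>0$ remain open.

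## Appendix A. Proofs of Theorems in the Main Text

The lemmas cited here are stated and proved in Appendix B. Constants $c,C>0$ do not depend on $\sigma$.

Call a sequence of parameters and initial states *admissible* if
$$\sigma\to0,\qquad \sigma^2/\tau\to\kappa\in(0,\infty),\qquad \alpha_0\to0,\qquad u_0\to\bar u>0,$$
and $v_0$ is bounded. For such a sequence, $\kappa_c$, $U$ and $s_c$ are defined from this $\bar u$. A limit proved along every admissible sequence is uniform over any sets of initial states from which every selection is admissible.

An event is *overwhelming* if its complement has probability $O(\exp(-\sigma^{-3/2}))$. We put $\zeta=\inf\{t:u_t\le\sigma^3\}$.

**Restarting.** Let $T$ be deterministic and $G=g(T)$. Since $b$ is linear in $(u,v)$, Brownian scaling shows that, conditionally on the past $\mathcal F_T$,
$$\big(u/G,\ v/G,\ \alpha\big)_{T+t/G}\quad\text{solves the same system with parameters }(\sigma^2/G,\ \tau/G).\tag{4}$$
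This preserves $\sigma^2/\tau$ and shifts the slow time $s=\sigma^2t$ by $\sigma^2T$.

### Proof of Thm. 1

Suppose $\bar u=0$. By **Lem. 5**, both noiseless residuals are arbitrarily small at a suitable fixed time. Continuity in $(\sigma,\tau)$ and monotonicity of $u,v$ give the claim.

Suppose $\bar u>0$. Then $(u_{t_0},\alpha_{t_0})\to(\bar u,0)$ in probability, and $g(t_0)\to1$. Restarting at $t_0$ reduces the claim to admissible sequences. For these it follows from **Lem. 7** for $v$ and **Lem. 8** for $u$. Bounded convergence in (3) gives the limit of $\mathcal B$. ∎

### Proof of Thm. 2

Restarting at $t_0$ again reduces parts 1 and 2 to admissible sequences. By **Lem. 7**, for every $S$ the share tends to zero uniformly on $[0,\zeta\wedge S/\sigma^2]$, and $\sigma^2\zeta\to s_c$, both in probability. This proves part 1 if $s_c=\infty$.

If $s_c<S<\infty$, then with probability tending to one, $\zeta<S/\sigma^2$ and $u,v\le\sigma^3$ after $\zeta$. Over a further time $S/\sigma^2$ the drift contributes at most $2S\sigma$. The process $s\mapsto\sigma(W_{\zeta'+s/\sigma^2}-W_{\zeta'})$, where $\zeta'=\zeta\wedge S/\sigma^2$, is a standard Brownian motion. Part 1 follows from the Lipschitz property of the reflection map.

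With probability tending to one, the integral in part 2 is at most $\sigma^3+u_{S/\sigma^2}-u_\infty$. By **Lem. 8**, this tends to $U(S)_+-U(\infty)_+$. Now let $S\to\infty$.

Part 3 follows from part 1, the bound $0\le\alpha\le1$, and the identity
$$\sigma^2\log(u_\infty/u_0)=-k\int_0^\infty e^{-\tau s/\sigma^2}\alpha_{s/\sigma^2}\,ds.\qquad∎$$

### Proof of Thm. 3

By **Lem. 7**, $\mathbb Ev_\infty=O(\exp(-\sigma^{-3/2}))$, which is negligible compared with both claimed expressions. By (3), it suffices to show, in the two cases respectively, that
$$\mathbb Eu_\infty\sim\lambda|\Delta|,\qquad\quad \log\frac{\mathbb Eu_\infty}{\sigma^2}\sim-3\mu\,\kappa^{1/3}\Big(\frac{k\Delta}{4\sigma^2}\Big)^{2/3}.\tag{5}$$
If $\kappa\ne\kappa_c$, then $\Delta\to\kappa-\kappa_c$, and (5) follows from **Lem. 8** and **Lem. 9**.

Let $\kappa=\kappa_c$, and take $H$, $G=A\sigma^2H$, $T$ and the event $\Omega\in\mathcal F_T$ from **Lem. 10**. The hypothesis $|\Delta|\ge\varepsilon\sigma^2L$ implies that $|\Delta|$ is of the same order as $\sigma^2H$. By passing to subsequences, we may assume $\Delta/G\to y\ne0$.

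Restart at $T$ using (4). The new noise variance is $\sigma^2/G=1/(AH)\to0$. On $\Omega$ the new initial states are admissible, with limiting core residual $u_0-\lambda y\ge u_0/2$. The new threshold is therefore $\kappa-y$, which differs from $\kappa$. **Lem. 8** and **Lem. 9** give, uniformly on $\Omega$,
$$
\mathbb E[u_\infty\mid\mathcal F_T]=\begin{cases}G\,(\lambda|y|+o(1)),&y<0,\\[1mm] G\exp\big\{-(3\mu+o(1))\,\kappa^{1/3}\big(kyG/(4\sigma^2)\big)^{2/3}\big\},&y>0.\end{cases}
$$
Since $u_\infty\le u_T\le u_0$ and $e^{-H}\le\sigma^2$, **Lem. 10** also gives
$$\mathbb E[u_\infty;\Omega^c]\le10u_0Ge^{-H^{3/4}}+5u_0\sigma^2e^{-H}.$$
This is negligible in both cases, because the exponent for $y>0$ has order $H^{2/3}$. Finally, $yG\sim\Delta$ and $\log(G/\sigma^2)=o(H^{2/3})$, which proves (5). ∎

### Proof of Thm. 4

Put $Z^\pm_t=\exp\{\mp k\int_0^tg\,(\alpha-\frac12)\}$. These processes are bounded uniformly in $\sigma$, and $u_\infty=qu_0Z^+_\infty$, $v_\infty=qv_0Z^-_\infty$.

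We first record an averaging fact. Let $F$ be a polynomial in $(g,Z^+,Z^-,u,v,\alpha)$ whose integral over $\alpha\in[0,1]$ vanishes identically. Then $\chi=2\int_0^\alpha\!\int_0^yF$ satisfies $\chi_{\alpha\alpha}=2F$, and $\chi_\alpha=0$ at both endpoints. Itô's formula for $g\chi$ gives
$$\int_0^tgF\,dt'=O(\sigma^{-2})-\sigma^{-1}\int_0^tg\chi_\alpha\,dW,$$
which tends to zero in $L^2$, uniformly in $t\le\infty$. Taking $F=\alpha-\frac12$ shows that $Z_t^\pm\to1$ in probability.

The function $f$ satisfies $f''=2\alpha-1$ and $f'(0)=f'(1)=0$. Itô's formula for $Z^\pm(1\pm k\sigma^{-2}gf(\alpha))$ yields
$$\mathbb EZ^\pm_\infty=1\pm\frac{k}{\sigma^2}\Big\{f(\alpha_0)+\mathbb E\int_0^\infty gZ^\pm\Big[bf'-\tau f\mp kg\big(\alpha-\tfrac12\big)f\Big]dt\Big\}.$$
By the averaging fact, we may replace the square bracket by its integral over $\alpha$, with error $o(1)$. We have
$$\int_0^1 f=0,\qquad \int_0^1\big(\alpha-\tfrac12\big)f=-\frac1{60},\qquad \int_0^1bf'=-\frac{(1-\gamma)u-(1+\gamma)v}{12}.$$
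Since $Z^\pm_t\to1$, the last numerator tends to $D\exp(-\frac k2\int_0^tg)$. The braces therefore converge to
$$f(\alpha_0)-\frac{D(1-q)}{6k}\pm\frac{k}{120\tau},$$
and (3) gives the expansion.

The function $\mathcal B$ is continuous in $\sigma\ge0$, because the changes of $u,v$ after time $t$ are $O(g(t))$, uniformly in $\sigma$. If $\alpha_0=0$, its value at $\sigma=0$ is $[(1+\gamma)u_0-(1-\gamma)q^2v_0]/k>qP_-/k$. If also $\Gamma<0$, it takes values below its limit $qP_-/k$. The last claim follows. ∎

## Appendix B. Lemmas Used in Proofs

For a continuous local martingale $N$ with $N_0=0$, the maximal inequality for its exponential gives
$$\mathbb P\big(\exists t:\ N_t\ge\tfrac\theta2\langle N\rangle_t+x/\theta\big)\le e^{-x}\qquad(\theta,x>0).\tag{6}$$
In particular, if $\langle N\rangle_\infty\le V$, then $\mathbb P(\sup|N|\ge y)\le2e^{-y^2/(2V)}$.

Put
$$a=\frac{\gamma}{2(1+\gamma)}<\frac14,\qquad m=\frac{1+\gamma}{\gamma^2},\qquad \ell(t)=u_0-\lambda\sigma^2\int_0^tg .$$
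Whenever $\alpha\le a$, we have $b\le-\gamma u/2<0$.

**Lemma 5 (Noiseless system).** *If $\sigma=\tau=0$, then $v_t\to0$. If also $\bar u>0$, there is $t_0<\infty$ with $\alpha_t=0$ and $u_t=\bar u$ for all $t\ge t_0$.*

*Proof.* The path $\alpha$ is Lipschitz. If $v_t\to\bar v>0$, then (2) gives $\int_0^\infty(1-\alpha)<\infty$, so $\alpha\to1$ and $u\to0$. Then $b\to-\gamma\bar v<0$, which is incompatible with $\alpha\to1$.

If $\bar u>0$, then $\int_0^\infty\alpha<\infty$, so $\alpha\to0$ and $b\to-\gamma\bar u<0$. Hence $\alpha$ reaches $0$ in finite time. It stays there because $b<0$ at $\alpha=0$. ∎

**Lemma 6 (Balance identity).** *Let*
$$\Phi(x)=\int_0^x\frac{y\,dy}{\gamma-(1+\gamma)y},\qquad M_t=k\sigma\int_0^tg\,\Phi'(\alpha)\,dW .$$
*Along an admissible sequence, until $\alpha$ first reaches $a$,*
$$u_t=\ell(t)-m\sigma^2\log\frac{u_0}{u_t}-M_t+R_t,\tag{7}$$
*where*
$$\langle M\rangle_t\le C\sigma^2\!\int_0^tg^2\alpha^2,\qquad |R_t|\le C\Big(\alpha_0^2+g(t)\alpha_t^2+\sigma^2\!\int_0^tg\alpha^2+\int_0^tg\alpha v\Big).$$
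*In particular, if $\alpha\le\eta\le a$ on $[0,t]$, then $|R_t|\le C\eta$, with $C$ independent of $\eta$ and $t$.*

*Proof.* On $[0,a]$ we have $\Phi=O(x^2)$, $\Phi'=O(x)$ and $\Phi''=1/\gamma+2mx+O(x^2)$. Since $\Phi'(0)=0$, reflection does not contribute to
$$d(kg\Phi)=\big(kg\Phi'b+\tfrac k2\sigma^2g\Phi''-k\tau g\Phi\big)dt+dM .$$
By the choice of $\Phi$ and by (2),
$$kg\Phi'b\,dt=du+O(g\alpha v)\,dt,$$
$$\tfrac k2\sigma^2g\Phi''dt=-d\ell+m\sigma^2\,d\log(u_0/u)+O(\sigma^2g\alpha^2)\,dt .$$
Integrating and using $\tau=O(\sigma^2)$ proves (7). The last claim follows from $\sigma^2\int_0^\infty g\le C$ and $k\int_0^\infty g(1-\alpha)v\le v_0$. ∎

**Lemma 7 (No switch before learning).** *Along an admissible sequence, for all $S,\delta>0$, the event*
$$\alpha_t\le\delta\ \text{ and }\ |u_t-U(\sigma^2t)|\le\delta\qquad\text{for all }t\le\zeta\wedge S/\sigma^2$$
*is overwhelming. For fixed $0<s<s_c$, so are the events $\sigma^2\zeta>s$ and $v_{s/\sigma^2}\le e^{-c/\sigma^2}$. For fixed $s'>s_c$, so is the event $\sigma^2\zeta<s'$.*

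*Proof.* Put $\rho=\zeta\wedge S/\sigma^2$. On $[0,\rho]$ the function $g$ is bounded below, and $k\int_0^\rho g\alpha\le\log(u_0/\sigma^3)$. Hence, on every path,
$$\int_0^\rho\alpha\,dt\le CL .\tag{8}$$

Fix $\eta\in(0,a)$. Stop $M$ and $N=\sigma\int\alpha\,dW$ at $\rho$, or when $\alpha$ reaches $a$ if that is earlier. By (8), their quadratic variations are at most $C\sigma^2L$. Both thus stay within $\eta^2/8$ of zero, except with probability at most $4\exp(-c/(\sigma^2L))$. We work on this overwhelming event.

Suppose $\alpha$ first reaches $\eta$ at a time $t\le\rho$. Let $t'$ be the last earlier time at which it equals $\eta/2$. By (8), $t-t'\le2CL/\eta$. Since $b<0$ on $[t',t]$, Itô's formula for $\alpha^2$ gives
$$\tfrac34\eta^2\le\sigma^2(t-t')+2(N_t-N_{t'})\le o(1)+\tfrac12\eta^2,$$
a contradiction. So $\alpha<\eta$ on $[0,\rho]$, and (7) gives $|u_t-\ell(t)|\le C\eta+O(\sigma^2L)$ there. Also $\ell(s/\sigma^2)\to U(s)$ uniformly. Choosing $\eta$ small proves the first claim.

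Take $S=s$ and $\delta<\frac12\min(1,U(s))$. Then $u$ cannot reach $\sigma^3$ by time $s/\sigma^2$. The bound on $v$ follows from (2) and $\alpha\le\frac12$. Next take $S=s'$ and $\delta<-U(s')$. Then $\zeta\ge s'/\sigma^2$ would force $u_{s'/\sigma^2}<0$, which is impossible. ∎

**Lemma 8 (Infinite horizon).** *Along an admissible sequence, $\sup_{s\ge0}|u_{s/\sigma^2}-U(s)_+|\to0$ in probability. In particular, $\mathbb Eu_\infty\to\lambda(\kappa_c-\kappa)_+$.*

*Proof.* On bounded intervals of $s$, this follows from **Lem. 7** and the monotonicity of $u$ and $U$. By monotonicity again, it remains to show $u_\infty\to U(\infty)_+$. If $\kappa\ge\kappa_c$, this is immediate, since $U(S)_+\to0$ as $S\to\infty$.

Let $\kappa<\kappa_c$, $\delta=U(\infty)/2$ and $T=2L/\tau$. For small $\eta$ put
$$\rho=T\wedge\inf\{t:\alpha_t\ge\eta\text{ or }u_t\le\delta\}.$$
On $[0,\rho]$ we have $b\le-\gamma\delta/2$. Itô's formula for $\alpha^2$ and $\alpha^3$ gives
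$$\gamma\delta\,\mathbb E\!\int_0^\rho\alpha\le1+\sigma^2T\le CL,\qquad \mathbb E\alpha_\rho^3\le\alpha_0^3+3\sigma^2\,\mathbb E\!\int_0^\rho\alpha\to0 .$$
It also follows that $\mathbb EM_\rho^2\le C\sigma^2L\to0$. By (7), with probability tending to one, $\alpha_\rho<\eta$ and $|u_\rho-\ell(\rho)|\le C\eta$.

Since $\ell(\rho)\ge\ell(\infty)\to2\delta$, this forces $\rho=T$ when $\eta$ is small. Finally, $\ell(T)\to U(\infty)$ and $u_T-u_\infty\le ku_0g(T)/\tau=O(\sigma^2)$. Let $\eta\to0$. ∎

**Lemma 9 (Airy asymptotics).** *Along an admissible sequence with $\kappa>\kappa_c$,*
$$\sigma^{4/3}\log\mathbb Eu_\infty\to-3\mu\,\kappa^{1/3}\big(k(\kappa-\kappa_c)/4\big)^{2/3}.$$

*Proof.* Put
$$h(t)=\Big(\frac{\sigma^2}{2kg(t)}\Big)^{1/3},\qquad p=kgh=\frac{\sigma^2}{2h^2},\qquad X_t=\frac{\alpha_t}{h(t)} .$$
Direct integration gives
$$\sigma^{4/3}\int_{s/\sigma^2}^\infty p\,dt\to J(s):=3\kappa\,\big(ke^{-s/\kappa}/4\big)^{2/3},$$
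and the claimed limit is $-\mu J(s_c)$. If $\varphi'(0)=0$, then apart from reflection at $1$, the drift of $u\varphi(X)$ is
$$u\Big[p\,(\varphi''-X\varphi)+\Big(\frac bh-\frac{\tau X}{3}\Big)\varphi'\Big].\tag{9}$$

*Test functions.* For $\nu>0$, let $\varphi$ solve $\varphi''=(x-\nu)\varphi$ with $\varphi(0)=1$ and $\varphi'(0)=0$. The function $\psi(x)=\mathrm{Ai}(x-\mu)$ is positive and decreasing on $[0,\infty)$, with $\psi'(0)=0$ and $\psi'(\infty)=0$. The Wronskian $\omega=\varphi'\psi-\varphi\psi'$ satisfies
$$\omega(0)=0,\qquad \omega'=(\mu-\nu)\varphi\psi,\qquad (\varphi/\psi)'=\omega/\psi^2 .$$

If $\nu>\mu$, then $\omega$ is negative and decreasing while $\varphi>0$. Hence $\varphi$ has a first zero $x_\nu$, and $\varphi'\le0$ on $[0,x_\nu]$.

If $\nu<\mu$, then $\varphi$ stays positive and $\omega$ is positive and increasing. Also $\varphi'<0$ on $(0,\nu]$. If $\varphi'$ stayed negative, we would have $\omega\le-\psi'\to0$, which is impossible. So $\varphi'$ has a first positive zero $x_\nu>\nu$. Redefine $\varphi$ to be constant beyond $x_\nu$. It then lies between two positive constants, has a Lipschitz derivative, and satisfies $\varphi''-x\varphi\le-\nu\varphi$ for $x\ne x_\nu$.

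*Upper bound.* Take $\nu<\mu$ and $s_c<s_1<s_2$, and put $t_i=s_i/\sigma^2$. By **Lem. 7**, the event $u_{t_1},v_{t_1}\le\sigma^3$ is overwhelming. On it, $|b|\le2\sigma^3$ from time $t_1$ on.

On $[t_1,t_2]$ the scale $h$ has order $\sigma^{2/3}$. Thus $\varphi'(1/h)=0$ for small $\sigma$, and reflection at $1$ does not contribute. The drift (9) is at most $(-\nu p+C\sigma^2)\,u\varphi(X)$. Therefore
$$\mathbb Eu_\infty\le\mathbb Eu_{t_2}\le C\exp\Big(-\nu\int_{t_1}^{t_2}p\Big)+O\big(e^{-\sigma^{-3/2}}\big).$$
Let $\sigma\to0$, and then let $s_1\downarrow s_c$, $s_2\to\infty$ and $\nu\uparrow\mu$.

*Lower bound.* Take $\nu>\mu$ and $0<s_1<s_2<s_c$, and again put $t_i=s_i/\sigma^2$. Let $\xi$ be the first zero of $\alpha$ at or after $t_1$. By **Lem. 7**, with probability tending to one, $\alpha\le a$ and $u\ge c$ on $[0,t_2]$. If in addition $\xi>t_2$, then
$$\sigma(W_{t_2}-W_{t_1})\ge\tfrac12\gamma c\,(t_2-t_1)-1 .$$
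The left side has the fixed variance $s_2-s_1$, and the right side tends to infinity. Hence $\mathbb P(\xi\le t_2,\ u_\xi\ge c)\to1$.

Define $t_3$ by $x_\nu h(t_3)=a$. Then $g(t_3)=C\sigma^2$, and $t_3>t_2$ for small $\sigma$. Run the process from $\xi$ until time $t_3$ or until $X$ reaches $x_\nu$. During this period $\alpha\le a$, so $b<0$. Since $\varphi'\le0$, the drift (9) is at least $-\nu p\,u\varphi(X)$.

Thus the stopped process $u_t\varphi(X_t)\exp(\nu\int_\xi^tp)$ is a bounded submartingale. It starts at $u_\xi$ and vanishes if $X$ reaches $x_\nu$. As $\varphi\le1$, on $\{\xi\le t_2\}$ we obtain
$$\mathbb E[u_{t_3}\mid\mathcal F_\xi]\ge u_\xi\exp\Big(-\nu\int_{t_1}^\infty p\Big).$$
Moreover, $u_\infty\ge u_{t_3}e^{-kg(t_3)/\tau}\ge cu_{t_3}$. Let $\sigma\to0$, and then let $s_1\uparrow s_c$ and $\nu\downarrow\mu$. ∎

**Lemma 10 (Approach to the threshold).** *Let $\alpha_0=0$, fix $u_0,v_0$, and suppose that $\sigma\to0$ and $r:=\sigma^2/\tau-\kappa_c\to0$. Put $H=L+|r|/\sigma^2$ and $G=A\sigma^2H$, and define $T$ by $g(T)=G$. If the constant $A$ is large enough, then for small $\sigma$,*
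$$\mathbb P(u_T>2u_0G)\le5e^{-2H}.$$
*Moreover, on an event $\Omega\in\mathcal F_T$ of probability at least $1-5e^{-H^{3/4}}$,*
$$\alpha_T=o(1),\qquad \frac{v_T}{G}\le v_0,\qquad \frac{u_0}{2}\le\frac{u_T}{G}=u_0-\frac{\lambda\Delta}{G}+o(1),$$
*with errors uniform on $\Omega$.*

*Proof.* Constants in this proof do not depend on $A\ge1$. Note that $G\to0$, $\Delta=r+m\sigma^2L/\lambda$ and $\ell=u_0g-\lambda r(1-g)$. Put
$$\rho=T\wedge\inf\{t:\ \alpha_t\ge a\ \text{ or }\ u_t/g(t)\notin(u_0/2,\,2u_0)\}.$$
All estimates below are on $[0,\rho]$.

There $b\le-cg$ with $c=\gamma u_0/4$, and
$$k\int_0^tg\alpha=\log(u_0/u_t)\le\log(2/G)\le L .$$
Since $\alpha\le\frac14$ and $\tau/G\to0$, we also have $(v/g)'=-(k(1-\alpha)-\tau/g)\,v\le-kv/2$. Hence $v\le v_0g$ and $\int_0^\rho v\le2v_0/k$.

Itô's formula, together with $3\sigma^2\alpha\le cg\alpha^2+C\sigma^4/g$ and $\sigma^2\le g/(AH)$, gives martingales $N_1,N_2,N_3$ such that
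$$
\begin{aligned}
d(\alpha^3)&\le(-2c\,g\alpha^2+C\sigma^4/g)\,dt+dN_1,& d\langle N_1\rangle&\le\tfrac{9}{AH}\,g\alpha^2\,dt,\\
d(g\alpha^3)&\le(-3c\,g^2\alpha^2+3\sigma^2g\alpha)\,dt+dN_2,& d\langle N_2\rangle&\le9\sigma^2\,g^2\alpha^2\,dt,\\
d(v\alpha^2)&\le(-2c\,g\alpha v+\sigma^2v)\,dt+dN_3,& d\langle N_3\rangle&\le4v_0\sigma^2\,g\alpha v\,dt .
\end{aligned}
$$
Also $\int_0^T\sigma^4/g\le\sigma^4/(\tau G)\le C/(AH)$.

Let $1\le x\le2H$. Apply (6) to $N_1,N_2,N_3$ with $\theta=2cAH/9$, $\ 2c/(9\sigma^2)$ and $c/(2v_0\sigma^2)$, respectively. In each line the quadratic variation term is absorbed by the negative drift. Outside an event of probability at most $3e^{-x}$, we obtain
$$\alpha_t^3+\int_0^tg\alpha^2\le\frac{Cx}{AH},\qquad \int_0^tg^2\alpha^2\le C\sigma^2H,\qquad \int_0^tg\alpha v\le C\sigma^2x.\tag{10}$$
The second bound gives $\langle M\rangle_t\le C\sigma^4H$. Applying (6) to $\pm M$ with $\theta=\sigma^{-2}\sqrt{x/H}$ yields $|M_t|\le C\sigma^2\sqrt{xH}$, outside a further event of probability at most $2e^{-x}$.

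Insert these bounds into (7) and divide by $g(t)\ge A\sigma^2H$:
$$\Big|\frac{u_t}{g}-u_0+\frac{\lambda r(1-g)+m\sigma^2\log(u_0/u_t)}{g}\Big|\le CA^{-2/3}\sqrt{x/H}.\tag{11}$$
The second fraction has absolute value at most $(\lambda+m)/A$. For a large fixed $A$, (10) and (11) therefore give $\alpha<a$ and $|u/g-u_0|<u_0/2$ on all of $[0,\rho]$. This forces $\rho=T$.

Taking $x=2H$ proves the first claim. For the second, take $x=H^{3/4}$. Then $\alpha_T=o(1)$ by (10), and the right side of (11) is $o(1)$. Finally,
$$\log(u_0/u_T)=\log(1/G)+O(1)=L+o(H),$$
so at $t=T$ the second fraction in (11) equals $\lambda\Delta/G+o(1)$. ∎
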